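# Minimax Rates for Offline Reinforcement Learning with Forward-KL Regularization without Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong penalty toward the data-collecting policy ought to make coverage assumptions unnecessary in offline reinforcement learning. We determine when this is true for the forward KL divergence between trajectory laws, which is the behavior-cloning loss. Consider horizon $H$, returns in $[0,1]$, inverse regularization intensity $\eta$, and $n$ episodes from an arbitrary reference policy. The minimax regularized suboptimality is of order $n^{-1}$ if $\eta H<1$, and of order $n^{-2H/(2H+1)}$ if $\eta H=1$. If $\eta H>1$ it does not tend to zero. Up to universal constants its limit is $\big(\frac{\eta H-1}{\eta H+1}\big)^{2H}$, which approaches $e^{-4/\eta}$ for long horizons. We also show that state-action concentrability does not restore the fast rate known for bandits. For every $\eta$, four-state MDPs of logarithmic horizon with uniformly exploratory data force the rate $n^{-1/2}$. Both results rest on a recursion for the effective temperature of the optimal policy. The upper bounds also use a finite-horizon tail inequality for bounded martingales.

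## 1 Introduction

KL-regularized reinforcement learning (RL) maximizes $\mathbb E[R]-\eta^{-1}\mathsf{KL}$, where the divergence compares the learned policy $\pi$ with a reference policy $\pi^{\mathsf{ref}}$. Up to an additive constant, the forward divergence between their trajectory laws is the expected negative log-likelihood of reference episodes under $\pi$. The forward-KL objective is therefore RL plus a supervised imitation loss. Such combinations are used in robotics (Rajeswaran et al., 2018) and in language-model fine-tuning (Ouyang et al., 2022).

The statistical theory of this objective so far concerns contextual bandits (CBs). Zhao et al. (2026b) proved the first $1/n$ rate. Erol and Guo (2026) showed that its quadratic dependence on the single-policy concentrability $C^{\pi^*}=\max\pi^*/\pi^{\mathsf{ref}}$ is necessary. Both take $C^{\pi^*}$ as given. But $\pi^*$ is itself shaped by the penalty, so a strong penalty might supply coverage for free.

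A hint appears where Zhao et al. (2026b) discuss their full-support assumption. When $\eta\le1$, the bandit optimum ignores actions that the reference never takes. When $\eta>1$ it may use them, and is then unidentifiable. This suggests a question.

> *How well can a forward-KL-regularized problem be learned from reference data with no coverage assumption?*

Zhao et al. (2026b) also leave Markov decision processes (MDPs) to future work. For reverse KL the fast rate does extend to MDPs (Hao et al., 2026; Liu, 2026), which raises a second question.

> *When the data cover every state and action, does the forward-KL fast rate survive in MDPs?*

We answer the first question for all $\eta$, $H$ and sample sizes, up to universal constants in the non-vanishing term and powers of $H$ in the vanishing term. The answer to the second is no. Both answers come from one fact: under forward KL, the effective temperature drops by the advantage of each action taken. A stochastic environment can offer large advantages repeatedly, and so use up the regularization.

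**Table 1.** Regularized suboptimality from $n$ samples. Here $S$ and $A$ count states and actions, and $d$ is the log-size of the model class. Our rows display the dependence on $n$ for fixed $\eta$ and, except in the last row, fixed $H$.

| Work | Setting | Coverage assumed | Suboptimality |
|---|---|---|---|
| Zhao et al. (2026b) | forward KL, CB | $C^{\pi^*}$ | $\tilde O(\eta(C^{\pi^*})^2SA/n)$ |
| Erol and Guo (2026) | forward KL, CB, $\eta,C\ge4$ | $C^{\pi^*}\le C$ | $\Theta(\eta C^2SA/n)$ for large $n$ |
| Liu (2026) | reverse KL, MDP | none | a power of $1/n$ for every $\eta$ |
| This work | forward KL, $\eta H<1$ | none | $\Theta(d/n)$ |
| This work | forward KL, $\eta H=1$ | none | $\Theta((d/n)^{2H/(2H+1)})$ |
| This work | forward KL, $\eta H>1$ | none | $\Theta\big((\frac{\eta H-1}{\eta H+1})^{2H}\big)$ as $n\to\infty$ |
| This work | forward KL, MDP, $H\asymp\eta^{-1}+\log n$ | every pair | $\tilde\Theta(n^{-1/2})$ |

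**Notation.** We write $\beta=1/\eta$, $x_{+}=\max\{x,0\}$ and $\psi(x)=x-1-\log x$. The Bernoulli divergence is $\mathrm{kl}(p\|q)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

### 1.1 Key Related Works

**Regularization in place of coverage.** Zhao et al. (2026a) obtain coverage-free fast rates in CBs for $f$-divergences with strongly convex $f$, which excludes forward KL. The closest multi-step work is Liu (2026), on reverse KL. There the reference covers the optimum up to a power law, so the error vanishes at every temperature. Our hard instances have the go-or-quit shape of Liu's chains, with a different calibration. Our algorithm caps a likelihood ratio, as Erol and Guo (2026) do in CBs. They assume that $\pi^*$ obeys the cap. Our main task is to bound the loss when it does not.

**Bounded martingales.** Lemma 5.2 uses Burkholder's method of special functions. Its case $\alpha=0$ is, up to the constant, a form of his exponential inequality for transforms of bounded martingales (Burkholder, 1991). We need the correct dependence on the number of steps. The martingales in our lower bounds oscillate as in the theory of upcrossing inequalities (Dubins, 1962; Leike and Hutter, 2014).

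## 2 Preliminaries

States and actions lie in finite sets, and $\tau_h=(s_1,a_1,\dots,s_h)$ is the history at step $h\le H$. An *environment* $M$ draws $s_1\sim P_0$, then $s_{h+1}\sim P_h(\cdot|\tau_h,a_h)$ for $h<H$, and finally a return
$$R\sim P_H(\cdot|\tau_H,a_H)=\mathrm{Bern}(r(\tau_H,a_H)).$$
Any return in $[0,1]$ reduces to this form by randomized rounding. We call $M$ an MDP if each $P_h$ depends only on $(s_h,a_h)$. CBs are the case $H=1$. For a language agent, an action is a whole response and $H$ counts turns.

Policies may depend on the history. The reference $\pi^{\mathsf{ref}}$ is known and has full support, but its probabilities may be arbitrarily small. The data are $n$ independent episodes from $\pi^{\mathsf{ref}}$. Pointwise statements below refer to reachable histories.

Let $W^\pi_h=\prod_{j\le h}\pi(a_j|\tau_j)/\pi^{\mathsf{ref}}(a_j|\tau_j)$, with $W_0^\pi=1$ and $W^\pi=W^\pi_H$. This is a martingale under $\mathbb P_{\mathsf{ref}}$. The objective is
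$$
J(\pi;r)=\mathbb E_\pi[r]-\beta\,\mathsf{KL}(\mathbb P_{\mathsf{ref}}\|\mathbb P_\pi)=\mathbb E_{\mathsf{ref}}\big[W^\pi r+\beta\log W^\pi\big].
$$
We write $J(\pi)=J(\pi;r)$, let $\pi^*$ be its maximizer, and set $\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi)$.

**Lemma 2.1.** For every real-valued reward $f$, $J(\cdot;f)$ has a unique maximizer $\pi_f$, and $\pi_f$ has full support. For a full-support policy $\pi$, put
$$V_h=\mathbb E_\pi[f|\tau_h],\qquad Q_h=\mathbb E_\pi[f|\tau_h,a_h],\qquad U_h=\beta/W_h^\pi.$$
Then $\pi=\pi_f$ if and only if
$$
U_h=U_{h-1}-(Q_h-V_h)\qquad\text{for all }h\le H. \tag{1}
$$
In that case
$$
f+U_H=\beta+V_1+\sum_{h<H}(V_{h+1}-Q_h), \tag{2}
$$
and every policy $\pi'$ satisfies
$$
J(\pi;f)-J(\pi';f)=\beta\,\mathbb E_{\mathsf{ref}}\,\psi(W^{\pi'}/W^\pi). \tag{3}
$$

The proof is in Appendix C. For $H=1$, identity (3) is due to Zhao et al. (2026b).

We call $U_h$ the *effective temperature*, because the continuation problem from $\tau_h$ is a forward-KL problem with $\beta$ replaced by $U_{h-1}$. Even in an MDP with a Markov reference, $\pi^*$ in general has to remember this number. The risk level plays a similar role in CVaR control (Chow et al., 2015).

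**Minimax risk.** For integers $n\ge d\ge1$, define
$$
\mathfrak R_n=\sup_{\pi^{\mathsf{ref}},\ |\mathcal M|\le2^d}\ \inf_{\hat\pi}\ \max_{M\in\mathcal M}\ \mathbb E\,\mathrm{SubOpt}_M(\hat\pi).
$$
The supremum ranges over state and action sets, references, and known classes $\mathcal M$ of horizon-$H$ environments. The worst reference may depend on $n$. Our bounds involve
$$
\Lambda_H(b)=\Big(\frac{(H-b)_+}{H+b}\Big)^{2H},\qquad \zeta=\Big(\frac dn\Big)^{\frac1{2H+1}},\qquad \delta_n=\frac{\min\{\eta H,1\}}{\max\{\zeta,\,1-\eta H\}}\cdot\frac dn .
$$

## 3 Algorithm and Upper Bounds

**Algorithm 1 (capped plug-in).** The input is a cap $C\ge1$ and the data.

1. Fit an environment $\hat M$ as in Lemma 3.1.
2. Output the policy $\hat\pi$ that maximizes $J$ in $\hat M$ subject to $W^\pi\le C$.

The first step is standard density estimation. Let $\mathcal K=\mathsf{KL}(\mathbb P_{\mathsf{ref}}\|\hat{\mathbb P}_{\mathsf{ref}})$ be the divergence between the laws of a reference episode in $M$ and in $\hat M$.

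**Lemma 3.1.** There is an estimator with $\mathbb E\mathcal K\le d/n$ in each of two cases:

- $M$ lies in a known class of size at most $2^d$.
- $M$ is an MDP with $S$ states and $A$ actions, and $d=(H-1)S^2A+2SA$.

**Theorem 3.2.** In either case, for every reference policy, $\eta>0$ and $C\ge1$,
$$
\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le36e^2\Lambda_H\Big(\beta-\frac\beta C\Big)+\frac{Hd}n\min\Big\{\frac{\eta C^2}2,\ 2C\big(1+C(\eta H-1)_+\big)\Big\}. \tag{4}
$$
If $n\ge d$, a cap that depends only on $(\eta,H,d,n)$ gives
$$
\mathbb E\,\mathrm{SubOpt}(\hat\pi)\lesssim\Lambda_H(\beta)+H^3\delta_n .
$$
When $\eta H\le1$, the right side can be replaced by $H\delta_n$.

The proofs are in Appendix A.

**Remark 3.3.** The theorem is new even for CBs with bounded rewards. For $H=1$ and $\eta<1$, recursion (1) gives $C^{\pi^*}\le1/(1-\eta)$. The bounds of Zhao et al. (2026b) and Erol and Guo (2026) then give $\eta SA/((1-\eta)^2n)$, which is vacuous at $\eta=1$. Theorem 3.2 gives $\eta SA/((1-\eta)n)$ for $\eta<1$, and $(SA/n)^{2/3}$ at $\eta=1$.

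## 4 Minimax Lower Bounds

The proofs for this section are in Appendix B.

**Theorem 4.1.** For all $\eta>0$, $H\ge1$ and $n\ge d\ge1$,
$$
\Lambda_H(\beta)+H^{-1}\delta_n\ \lesssim\ \mathfrak R_n\ \lesssim\ \Lambda_H(\beta)+H^3\delta_n .
$$
The lower bound holds already for MDPs with $3d$ states, two actions and known transitions.

For fixed $H$, this determines $\mathfrak R_n$ up to constants uniformly in $\eta$. The three regimes of Table 1 meet in a window $|\eta H-1|=O(\zeta)$.

As $H$ grows, $\Lambda_H(\beta)$ increases to $e^{-4\beta}$. So the regularization needed to reach accuracy $\epsilon$ at every horizon without coverage is
$$\beta=\tfrac14\log(1/\epsilon)\pm O(1).$$

**The regime with full coverage.** Let $\mu_h(s,a)=\mathbb P_{\mathsf{ref}}(s_h=s,a_h=a)$.

**Theorem 4.2.** Let $\eta>0$, $n\ge1$ and $H=\lceil4/\eta\rceil+\lceil\log_2(8\sqrt n)\rceil$. There are a Markov reference and two MDPs, with four states, two actions and the same transitions, such that:

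- $\pi^{\mathsf{ref}}\ge1/6$ and $\mu_h\ge1/(200H)$ everywhere.
- Every learner has $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\gtrsim e^{-5/\eta}n^{-1/2}$ on one of the two MDPs.

Conversely, on every four-state, two-action MDP with $\mu_h\ge1/(200H)$, Algorithm 1 without a cap achieves $O(H^{3/2}n^{-1/2})$.

In these instances the all-policy concentrability is $O(H)$. Hence no value of $\eta$ admits a $\tilde O(1/n)$ bound that is polynomial in $H$, $S$, $A$ and the state-action concentrability.

The comparator in Theorem 4.2 uses memory. Restricting to Markov policies creates a different obstruction, because the restricted problem can have several optima.

**Proposition 4.3.** For every $\eta>1$ there are two-step Markov transitions, a full-support Markov reference and $c>0$ with the following property. For every $n$ and every learner that outputs a Markov policy, there is a Markov reward under which its expected gap to the best Markov policy is at least $cn^{-1/2}$.

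## 5 Technical Overview

### 5.1 Limitations of Existing Routines

The bandit analyses bound the loss by an estimation error weighted by $(W^{\pi^*})^2$. The reverse-KL analyses use a soft Bellman equation with a fixed temperature. Here, (1) gives
$$
\frac1{W^{\pi^*}}=1-\eta G_H,\qquad G_k=\sum_{h\le k}(Q_h-V_h).
$$
With deterministic transitions $G_H$ telescopes and is at most $1$. With stochastic transitions it can be close to $H$. So $W^{\pi^*}$ admits no uniform bound once $\eta H\ge1$. We must instead measure how much value the episodes with large $W^{\pi^*}$ carry.

### 5.2 Our Key Technique

We first show that capping the likelihood ratio is the same as lowering the reward, with the reward staying in $[0,1]$. Recursion (1) therefore survives the cap.

Let $\Phi(f)=J(\pi_f;f)$ and $W_f=W^{\pi_f}$. By (1), $W_f$ is bounded away from zero locally uniformly in $f$. Danskin's theorem (Lemma D.1) then shows that $\Phi$ is differentiable, with
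$$\frac{\partial\Phi}{\partial f(\tau)}=\mathbb P_{\mathsf{ref}}(\tau)W_f(\tau)\qquad\text{for each trajectory }\tau=(\tau_H,a_H).$$

**Lemma 5.1.** For $C\ge1$ there is a reward $0\le\underline r\le r$ such that $W_{\underline r}\le C$, with equality wherever $\underline r<r$. The policy $\pi^C=\pi_{\underline r}$ satisfies
$$
J(\pi^C)-J(\pi)\ge\beta\,\mathbb E_{\mathsf{ref}}\,\psi(W^\pi/W_{\underline r})\qquad\text{whenever }W^\pi\le C. \tag{5}
$$
In particular, $\pi^C$ is the unique capped optimum.

*Proof.* Let $\underline r$ minimize $\Phi(f)-C\,\mathbb E_{\mathsf{ref}}f$ over $0\le f\le r$, and write $W=W_{\underline r}$. The first-order conditions give $W\ge C$ where $\underline r<r$, and $W\le C$ where $\underline r>0$.

Suppose that $w=\max W>C$. Since $W_h$ is a martingale, $W_h\le w$ for all $h$. Let $h\ge1$ be the first step at which $W_h=w$ for some $(\tau_h,a_h)$. Then $W=w$ on all continuations of this pair, so $\underline r=0$ on them and $Q_h=0$. Now (1) gives $U_h\ge U_{h-1}$, that is, $W_{h-1}\ge w$. This contradicts the choice of $h$, so $W\le C$.

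Finally, (3) gives
$$
J(\pi^C)-J(\pi)=\beta\,\mathbb E_{\mathsf{ref}}\,\psi(W^\pi/W)+\mathbb E_{\mathsf{ref}}[(W-W^\pi)(r-\underline r)].
$$
The last term is nonnegative when $W^\pi\le C$. ∎

Next we bound the probability that the temperature is nearly used up.

**Lemma 5.2.** Let $V_1,Q_1,\dots,V_k,Q_k$ be a $[0,1]$-valued martingale on a finite probability space, with $k\ge0$, and let $G_k=\sum_{h\le k}(Q_h-V_h)$. For $\alpha\in[0,1)$ put $\rho=\frac{1-\alpha}{1+\alpha}$ and $\lambda=\frac4{1-\alpha^2}$. Then for all real $y$,
$$
\mathbb P(G_k\ge y)\le2e^2\rho^{2k-1}e^{\lambda(\alpha k-y)}.
$$

*Proof.* **Two concave functions.** Put $x_0=(1-\alpha)/2$ and $x_1=(1+\alpha)/2$, so that $\lambda=1/(x_0x_1)$ and $\rho=x_0/x_1$. The function $\omega(x)=e^{\lambda x}(1-x)/x$ has logarithmic derivative $\lambda-1/(x(1-x))$. It is therefore stationary at $x_0$ and $x_1$ and increasing between them. Hence
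$$\kappa:=\omega(x_1)/\omega(x_0)=\rho^2e^{\lambda\alpha}\ge1.$$
Define
$$
g(x)=\begin{cases}xe^{-\lambda x},&x\le x_0,\\ (1-x)/\omega(x_0),&x\ge x_0,\end{cases}\qquad
\chi(x)=\begin{cases}\kappa x,&x\le x_1,\\ e^{\lambda x}(1-x)/\omega(x_0),&x\ge x_1.\end{cases}
$$
Both are $C^1$ because $\omega'(x_0)=\omega'(x_1)=0$. Both are concave on $[0,1]$ because $\lambda x_0\le2$. The ratio $e^{-\lambda x}\chi/g$ equals $\kappa$ below $x_0$, equals $\omega(x_1)/\omega(x)$ on $[x_0,x_1]$, and equals $1$ above $x_1$. Together with $1/\omega(x_0)=\rho e^{-\lambda x_0}$, this gives
$$
g\le e^{-\lambda x}\chi\le\kappa g,\qquad e^{-2}\rho\min\{x,1-x\}\le g(x)\le\frac1{e\lambda}. \tag{6}
$$
The claimed bound equals $2e^2\rho^{-1}\kappa^ke^{-\lambda y}$. It exceeds $1$ when $y\le1/\lambda$. We may therefore assume $y>1/\lambda$ and $k\ge1$.

**A supermartingale.** To avoid overshoot we interpolate. Generate the randomness of the $j$-th martingale step from the increment of a Brownian motion on $[j-1,j]$, and let $X_t=\mathbb E[Q_k|\mathcal F_t]$ for $t\le2k-1$. This is a continuous $[0,1]$-valued martingale with $X_{2h-2}=V_h$ and $X_{2h-1}=Q_h$. Put
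$$Y_t=\sum_h\big(X_{t\wedge(2h-1)}-X_{t\wedge(2h-2)}\big),$$
which runs continuously from $0$ to $G_k$. Define
$$
N_t=\begin{cases}\kappa^{-h}e^{\lambda(Y_t-X_t)}\chi(X_t),&t\in[2h-2,2h-1),\\ \kappa^{-h}e^{\lambda Y_t}g(X_t),&t\in[2h-1,2h).\end{cases}
$$
On intervals of the first kind $Y-X$ is constant. On intervals of the second kind $Y$ is constant. By concavity, $N$ is a supermartingale on each interval. By (6) it can only jump down at integer times. Moreover,
$$N_0\le\frac1{e\lambda},\qquad N_t\ge\kappa^{-k}e^{\lambda Y_t}g(X_t).$$

Let $\sigma$ be the first time at which $Y_t=y-1/\lambda$. Optional stopping gives
$$
\mathbb E[g(X_\sigma);\ \sigma<\infty]\le\kappa^ke^{-\lambda y}/\lambda .
$$

**The remaining increase.** On $\{\sigma<\infty\}$, the difference $G_k-Y_\sigma$ is a transform of the nonnegative martingale $(X_{\sigma\vee j})_j$ with multipliers in $\{0,1\}$. It is also a transform of $(1-X_{\sigma\vee j})_j$ with multipliers in $\{0,-1\}$. Burkholder's weak-type inequality (Lemma D.2) and (6) give
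$$
\mathbb P(G_k\ge y\mid\mathcal F_\sigma)\le2\lambda\min\{X_\sigma,1-X_\sigma\}\le2e^2\lambda\rho^{-1}g(X_\sigma).
$$
Since $G_k\ge y$ implies $\sigma<\infty$, taking expectations completes the proof. ∎

The natural choice $y=\alpha H$ gives a probability of order $\rho^{2H-1}$. The cost of the cap is smaller by one more factor of $\rho$. We gain that factor by raising $\underline r$ to $r$ one level at a time.

**Lemma 5.3.** In every environment, $J(\pi^*)-J(\pi^C)\le36e^2\Lambda_H(\beta-\beta/C)$.

*Proof.* Let $r_t=\max\{\underline r,\min\{r,t\}\}$, so that $r_0=\underline r$ and $r_1=r$. Lemma 5.1 gives $J(\pi^C)=\Phi(\underline r)+C\,\mathbb E_{\mathsf{ref}}[r-\underline r]$. Integrating the derivative of $\Phi$ along $r_t$ yields
$$
J(\pi^*)-J(\pi^C)=\int_0^1\mathbb E_{\mathsf{ref}}\big[(W_{r_t}-C)\mathbf 1\{\underline r<t<r\}\big]\,dt\le\int_0^1p(t)\,dt,
$$
where $p(t)=\mathbb P_{\pi_{r_t}}(W_{r_t}>C,\ r_t=t)$.

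Put $b=\beta-\beta/C$. By (1) for the reward $r_t$,
$$p(t)=\mathbb P(G_H>b,\ Q_H=t),$$
where $V_1,Q_1,\dots,V_H,Q_H$ is the $[0,1]$-valued value martingale of $\pi_{r_t}$. If $b\ge H$ then $p\equiv0$. Otherwise we apply Lemma 5.2 with $\alpha=b/H$, for which $\rho^{2H}=\Lambda_H(b)$.

For $t\le1/2$, the event implies $G_{H-1}>b-t$. Hence $p(t)\le2e^2\rho^{2H-3}e^{\lambda(t-\alpha)}$. With $x_1=(1+\alpha)/2$ we have $\rho^{-1}=\lambda x_1^2$ and $\lambda(1-\alpha)=2/x_1$, so
$$
\int_0^{1/2}p(t)\,dt\le2e^2\rho^{2H}\cdot\lambda^2e^{-\lambda/2}\cdot x_1^6e^{2/x_1}\le32e^2\rho^{2H}.
$$
The last step uses $\lambda^2e^{-\lambda/2}\le16e^{-2}$, and $x^6e^{2/x}\le e^2$ on $[1/2,1]$.

For $t>1/2$, replace the last term $Q_H$ of the martingale by a draw $R'\sim\mathrm{Bern}(Q_H)$. The new sum is $G'_H=G_H+R'-Q_H$. Restricting to $R'=1$ gives
$$
t\,p(t)\le\mathbb P(G_H'\ge b+1-t)\le2e^2\rho^{2H-1}e^{-\lambda(1-t)}.
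$$
Since $1/\lambda\le\rho$, we obtain $\int_{1/2}^1p(t)\,dt\le4e^2\rho^{2H}$. ∎

## 6 Conclusion, Limitations, and Future Work

Forward-KL regularization replaces coverage exactly when $\eta H\le1$. Beyond that threshold it does so up to an unavoidable error of order $\Lambda_H(1/\eta)\le e^{-4/\eta}$. The same loss of effective temperature prevents fast rates in well-covered MDPs.

Several questions remain.

- The vanishing terms in Theorem 4.1 differ by a factor $H^4$, and the dependence on $S$ and $A$ in tabular MDPs is not settled.
- The critical exponent uses bounded returns and need not hold under Gaussian noise.
- Algorithm 1 optimizes over history-dependent policies, and we make no claim about its running time.
- Summing per-step forward divergences along the learner's own trajectories is a different objective, which our results do not cover.

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.1

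For a finite class we use the progressive mixture (Yang and Barron, 1999). Put a uniform prior on $\mathcal M$, and let $\hat{\mathbb P}_{\mathsf{ref}}$ be the average of the posterior predictive laws after $0,\dots,n$ episodes. Convexity and the chain rule give $\mathbb E\mathcal K\le\log|\mathcal M|/(n+1)$. Every mixture component draws its actions from $\pi^{\mathsf{ref}}$, so the mixture does too. Its other conditional laws define $\hat M$.

For an MDP, estimate $P_0$ and each $P_h(\cdot|s,a)$ by adding one to every count. We use the bound $\mathbb E[1/(N+1)]\le1/((m+1)q)$ for $N\sim\mathrm{Bin}(m,q)$. Given $m$ samples from a law $p$ on $k$ points,
$$
\mathbb E\,\mathsf{KL}(p\|\hat p)\le\mathbb E\sum_i\frac{p_i^2}{\hat p_i}-1\le\frac{k-1}{m+1}.
$$
Apply the same binomial bound to the visit count. Each conditional law then contributes at most $(k-1)/(n+1)$ to $\mathbb E\mathcal K$. Summing proves the claim. ∎

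### A.2 The Estimation Error

**Lemma A.1.** If $\mathcal K<\infty$, then
$$J(\pi^C)-J(\hat\pi)\le H\mathcal K\min\{\eta C^2/2,\ 2C(1+C(\eta H-1)_+)\}.$$

*Proof.* Let $W$ and $\hat W$ be the likelihood ratios of $\pi^C$ and $\hat\pi$. Expectations without a subscript are under $\mathbb P_{\mathsf{ref}}$ in the true environment. Put
$$
\Gamma=\mathbb E[(W-\hat W)(r+\beta/\hat W)]=J(\pi^C)-J(\hat\pi)+\beta\,\mathbb E\,\psi(W/\hat W).
$$
It suffices to bound $\Gamma$. By (5) and the identity $\psi(x)+\psi(1/x)=(x-1)^2/x$,
$$
\Gamma\ge\beta\,\mathbb E\big[(W-\hat W)^2/(W\hat W)\big]. \tag{7}
$$

Let $\hat r$ be the mean return in $\hat M$, and let $f\le\hat r$ be its lowered version from Lemma 5.1. Let $\hat V_h,\hat Q_h\in[0,1]$ be the values of $\hat\pi$ for $f$ in $\hat M$. Every history reachable in $M$ is reachable in $\hat M$, so (2) gives
$$
r+\beta/\hat W=(r-\hat r)+(\hat r-f)+\beta+\hat V_1+\sum_{h<H}(\hat V_{h+1}-\hat Q_h).
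$$
Set $e_H=r-\hat r$, and $e_h=((P_h-\hat P_h)\hat V_{h+1})(\tau_h,a_h)$ for $h<H$. We use three facts:

- Under any policy, $\hat V_{h+1}-\hat Q_h$ has the same mean as $e_h$.
- The mean of $\beta+\hat V_1$ does not depend on the policy.
- $(W-\hat W)(\hat r-f)\le0$, because $\hat W=C$ wherever $f<\hat r$.

They imply
$$
\Gamma\le\mathbb E\Big[(W-\hat W)\sum_{h\le H}e_h\Big]. \tag{8}
$$
Cauchy–Schwarz and (7) now give
$$\Gamma\le\eta\,\mathbb E\Big[W\hat W\Big(\sum_he_h\Big)^2\Big]\le\eta H\sum_h\mathbb E[W\hat We_h^2].$$

Let $k_h=\mathsf{KL}(P_h\|\hat P_h)(\tau_h,a_h)$, so that $\sum_h\mathbb Ek_h\le\mathcal K$. Pinsker's inequality gives $e_h^2\le k_h/2$. Together with $W\hat W\le C^2$, this proves the first bound.

For the second bound, put $B=\beta+C(H-\beta)_+$. For $h<H$, recursion (1) gives $\beta/W_h\ge\beta-H+1$. Multiplying by $W_h\le C$ shows that $W_h\le B$. Hence
$$\mathbb E[W\hat We_h^2]\le C\,\mathbb E[W_he_h^2]\le CB\,\mathbb Ek_h/2.$$
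For $h=H$, recursion (1) gives $\beta/W\ge\beta-H+1-r$, so $W(1-r)\le B$. Likewise $\hat W(1-\hat r)\le B$. Also,
$$
k_H=\int_r^{\hat r}\frac{t-r}{t(1-t)}\,dt\ge\frac{e_H^2}{2\max\{1-r,1-\hat r\}}.
$$
Thus $W\hat We_H^2\le2CBk_H$. Summing over $h$ gives $\Gamma\le2\eta HCB\mathcal K$, which is the second bound. ∎

### A.3 Proof of Theorem 3.2

Lemmas 3.1, 5.3 and A.1 give (4). It remains to choose $C$. Write $\gamma=d/n=\zeta^{2H+1}$ and $b=\beta-\beta/C$.

**Case $\eta H\le1/2$.** Take $C=2$. Then $b\ge H$, and (4) is at most $2\eta H\gamma\le2\delta_n$.

**Case $1/2<\eta H\le1$.** Take $1/C=\max\{\zeta,1-\eta H\}$, so that $C\gamma\le2\delta_n$. The second term of (4) is at most $2HC\gamma$. If $1/C=1-\eta H$, then $b=H$ and the first term vanishes. Otherwise $b\ge H(1-\zeta)$, and $\Lambda_H(b)\le\zeta^{2H}=C\gamma$.

**Case $\eta H>1$.** Put $\rho_0=\frac{H-\beta}{H+\beta}$ and $\rho=\max\{\zeta,(1+1/H)\rho_0\}$. Then $\rho^{2H}\le\delta_n+e^2\Lambda_H(\beta)$.

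If $\rho\ge1$, take $C=1$. The output is $\pi^{\mathsf{ref}}$, whose suboptimality is at most $1\le\rho^{2H}$.

Otherwise choose $C$ so that $b=H\frac{1-\rho}{1+\rho}$, which makes $\Lambda_H(b)=\rho^{2H}$. Then
$$
u:=\frac\beta C=\frac{2H(\rho-\rho_0)}{(1+\rho)(1+\rho_0)}\ge\frac\rho4,\qquad 1+C(\eta H-1)=\frac{H-b}u\le\frac{2H\rho}u .
$$
The second term of (4) is at most $4H^2\beta\rho\gamma/u^2\le64H^3\gamma/\rho\le64H^3\delta_n$. ∎

## B Missing Proofs in Section 4

### B.1 A Chain That Lowers the Temperature

Fix $x\in(0,1/2]$ and $\alpha_1,\dots,\alpha_H\in(0,1-x)$. Put $u_h=\beta-\sum_{j\le h}\alpha_j$, and assume $u:=u_H>0$. Let
$$
p_h=\frac x{x+\alpha_h}\quad(h<H),\qquad p_H=\frac x{2(x+\alpha_H)}.
$$
The MDP $M_\theta$ has states *live*, *win* and *lose*, and actions *go* and *stop*. It starts at live.

- Win and lose are absorbing, with returns $1$ and $0$.
- At live with $h<H$, stop leads to lose. Go leads to win with probability $\alpha_h/(1-x)$, and otherwise stays at live.
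- At live with $h=H$, go has mean return $x+\alpha_H+\theta$, and stop has mean return $x/(2(1-p_H))$.

The reference plays go at live with probability $p_hu_h/u_{h-1}$, and is uniform elsewhere.

Let $\pi^0$ play go at live with probability $p_h$, and follow the reference elsewhere. We claim that $\pi^0$ is optimal in $M_0$. Backward induction gives $V_h=x$ and $Q_h(\text{go})=x+\alpha_h$ at live, so (1) holds for go. The two sides of (1) always have the same average under the policy, so (1) holds for stop as well. It is trivial at the absorbing states. The claim follows from Lemma 2.1.

Let $E$ be the event that go is played at live at step $H$. Then
$$
q:=\mathbb P_{\pi^0}(E)=\prod_{h\le H}p_h\prod_{h<H}\Big(1-\frac{\alpha_h}{1-x}\Big),\qquad\mathbb P_{\mathsf{ref}}(E)=\frac{qu}\beta .
$$

**Lemma B.1.** Let $w=u+\min\{x,\alpha_H\}$, and let $\Delta>0$ keep the mean returns of $M_{\pm\Delta}$ in $[0,1]$. Every policy $\pi$ satisfies
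$$
\mathrm{SubOpt}_{\Delta}(\pi)+\mathrm{SubOpt}_{-\Delta}(\pi)\ge\frac{q\Delta}4\min\Big\{1,\frac\Delta w\Big\}.
$$

*Proof.* Write $J_\theta$ for the objective in $M_\theta$, and $p=p_H\le1/2$. For $0<z\le1/4$, let $\pi^\pm$ be $\pi^0$ with $p$ replaced by $p(1\pm z)$. We have $J_\Delta(\pi)+J_{-\Delta}(\pi)=2J_0(\pi)\le2J_0(\pi^0)$. So the sum of the two gaps is at least
$$
J_\Delta(\pi^+)+J_{-\Delta}(\pi^-)-2J_0(\pi^0)=2q\Delta z+qu\log(1-z^2)+\beta\,\mathbb P_{\mathsf{ref}}(E')\log\Big(1-\frac{z^2p^2}{(1-p)^2}\Big),
$$
where $E'$ is the event that stop is played at live at step $H$.

Now $\beta\,\mathbb P_{\mathsf{ref}}(E')\le\beta\,\mathbb P_{\mathsf{ref}}(s_H=\text{live})=q(u+\alpha_H)/p$. Also $-\log(1-v)\le4v/3$ for $0\le v\le1/4$, and $2p\alpha_H\le\min\{x,\alpha_H\}$. The two logarithmic terms therefore cost at most
$$\tfrac43qz^2\big(u+4p(u+\alpha_H)\big)\le4qz^2w.$$
Taking $z=\frac14\min\{1,\Delta/w\}$ leaves at least $q\Delta z$. ∎

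### B.2 Proof of Theorem 4.1

The upper bound is Theorem 3.2. For the lower bound, pick $\rho\in(0,1)$ such that $\alpha=\frac{1-\rho}{1+\rho}$ satisfies $u=\beta-H\alpha>0$. Use the chain with all $\alpha_h=\alpha$ and $x=(1-\alpha)/2\in[\rho/2,\rho]$. Then $q=\rho^{2H-1}/2$. With $\gamma=d/n$, define $\Delta$ by
$$
q\Delta^2=\frac\rho{64}\min\Big\{\rho^{2H},\frac{\beta\gamma}u\Big\}.
$$
This gives $\Delta\le\rho/4\le x/2$. The two means $m=1-x\pm\Delta$ then satisfy $m(1-m)\ge\rho/16$.

Take $d$ disjoint copies of the chain, start in a uniformly random copy, and let copy $j$ be $M_{v_j\Delta}$ for $v\in\{\pm1\}^d$. The suboptimality is the average over the copies. Recall that $\mathrm{kl}(m'\|m)\le(m-m')^2/(m(1-m))$. So the divergence between the data laws of two sign vectors that differ in one coordinate is at most
$$
\frac nd\cdot\frac{qu}\beta\cdot\frac{64\Delta^2}\rho\le1 .
$$
Lemma B.1 gives the separation $q\Delta^2/(4(u+\rho))$ in each copy. Assouad's lemma (Lemma D.3) yields
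$$
\mathfrak R_n\gtrsim\frac\rho{u+\rho}\min\Big\{\rho^{2H},\frac{\beta\gamma}u\Big\}. \tag{9}
$$
By continuity, (9) also holds at $\rho=1$. We now choose $\rho$, using $1-\alpha\le2\rho$.

**Case $\eta H\le1$.** Take $\rho=\max\{\zeta,1-\eta H\}$. Then $u=(\beta-H)+H(1-\alpha)$ lies in $(0,3\beta\rho]$. Also $u+\rho\le4\beta\rho$ and $\rho^{2H}\ge\gamma/\rho$. The right side of (9) is at least $\eta\gamma/(12\rho)=\delta_n/(12H)$.

**Case $\eta H>1$.** Let $\rho$ decrease to $\rho_0=\frac{H-\beta}{H+\beta}$. Then $u\downarrow0$, and (9) gives $\mathfrak R_n\gtrsim\Lambda_H(\beta)$. If $\zeta\le\rho_0$, then $\delta_n\le\Lambda_H(\beta)$ and we are done. Otherwise also take $\rho=\zeta$. Then $0<u\le\beta(1-\alpha)\le2\beta\rho\le2H\rho$, and the right side of (9) is at least $\delta_n/(6H)$. ∎

### B.3 Proof of Theorem 4.2

Use the chain with $x=1/2$ and $\alpha_h=\min\{1/4,u_{h-1}/2\}$. After $\lceil4\beta\rceil$ steps $u_h\le1/2$, and from then on $u_h$ halves at every step. Hence
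$$w=2u\le\Delta:=\frac1{8\sqrt n}.$$
We have $p_h\ge1/3$ and $u_h/u_{h-1}\ge1/2$. At each step either $p_h\le2/3$ or $u_h/u_{h-1}=1/2$. So the reference probability of go lies in $[1/6,2/3]$. Since $(1-2\alpha)/(1+2\alpha)\ge e^{-5\alpha}$ on $[0,1/4]$, we also have $q\ge e^{-5\beta}/2$.

Add a fourth state, *wait*, with return $0$ and a uniform reference. Under either action it stays put with probability $1-1/H$, and otherwise moves to a uniformly random other state. Draw the initial state uniformly from all four states. At every step, wait has probability at least $1/(4e)$ and each other state has probability at least $1/(12eH)$. Thus $\mu_h\ge1/(72eH)\ge1/(200H)$.

Policies may depend on the initial state, so the suboptimality is at least one quarter of the suboptimality from live. By Lemma B.1 the separation between $M_\Delta$ and $M_{-\Delta}$ is at least $q\Delta/16$. They differ in one Bernoulli mean, which lies in $[3/8,3/4]$. Their data laws therefore have divergence at most $64n\Delta^2/3\le1$. Lemma D.3 with $d=1$ gives the lower bound.

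For the converse, apply (8) with a cap so large that it is inactive. Here $k_h$ depends only on $(s_h,a_h)$, so $\mathbb E_\pi k_h\le200H\,\mathbb E_{\mathsf{ref}}k_h$ for every $\pi$. Pinsker's inequality and Cauchy–Schwarz give
$$
\mathrm{SubOpt}(\hat\pi)\le(\mathbb E_{\pi^*}+\mathbb E_{\hat\pi})\sum_h|e_h|\le20H\sqrt{\mathcal K}.
$$
Lemma 3.1 gives $\mathbb E\mathcal K\le32H/n$, which completes the proof. ∎

### B.4 Proof of Proposition 4.3

Let $m=\beta^{1/3}<1$, so that $m^2>\beta$. The initial state is uniform on $\{\text{root},1,2\}$, and the actions are $0,1,2$.

- States $1$ and $2$ stay put at the first step.
- From the root, action $i\in\{1,2\}$ leads to state $i$, and action $0$ leads to a state with return $0$. The reference at the root is $(1-2\varepsilon,\varepsilon,\varepsilon)$.
- At the second step in state $1$ or $2$, action $0$ has mean return $m$ and reference probability $m$. The other actions return $0$ and share the remaining probability equally.

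The reference is uniform elsewhere. Fix the root probabilities $p=(1-p_1-p_2,p_1,p_2)$ of a Markov policy and optimize its other coordinates. This gives
$$
3J=F(p_1)+F(p_2)-\beta\,\mathsf{KL}\big((1-2\varepsilon,\varepsilon,\varepsilon)\,\|\,p\big),
$$
where
$$F(t)=\max_z\big\{(1+t)mz-\beta(1+\varepsilon)\mathrm{kl}(m\|z)\big\}.$$
The maximizer $z(t)$ exceeds $m$. By the implicit function theorem it is smooth in $(t,\varepsilon)$, with $z'(t)>0$. So $F'=mz>m^2$, and $F''\ge c_0>0$ uniformly over $(t,\varepsilon)\in[0,1]^2$.

Suppose a maximizer of $J$ has $p_1=p_2=t$. The second-order condition in the direction $(1,-1)$ gives $t^2\le\beta\varepsilon/c_0$. The first-order condition gives $m^2\le\beta/(1-2t)$. These are incompatible for small $\varepsilon$, and we fix such an $\varepsilon$.

There is then a Markov optimum $\pi^+$ with $p_1>p_2$, and its mirror image $\pi^-$ is also optimal. Under $\pi^+$, the probability of playing the rewarded action in state $1$ exceeds that in state $2$ by
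$$c_1=\tfrac13\big[(1+p_1)z(p_1)-(1+p_2)z(p_2)\big]>0.$$
Change the two rewarded means to $(m+\Delta,m-\Delta)$ or to $(m-\Delta,m+\Delta)$. Comparing with $\pi^\pm$ as in Lemma B.1, the two gaps of any Markov policy sum to at least $2c_1\Delta$. Take $\Delta$ to be a small multiple of $n^{-1/2}$ and apply Lemma D.3 with $d=1$. ∎

## C Other Missing Proofs

*Proof of Lemma 2.1.* The objective is upper semicontinuous on the compact set of policies and finite at $\pi^{\mathsf{ref}}$. So a maximizer $\pi$ exists, and it has full support.

Fix a history $\tau_h$ and vary only $\pi(\cdot|\tau_h)$. Up to an additive constant and a positive factor, the objective is
$$
\sum_a\pi(a|\tau_h)Q_h(\tau_h,a)+U_{h-1}\sum_a\pi^{\mathsf{ref}}(a|\tau_h)\log\pi(a|\tau_h).
$$
Stationarity says that $Q_h+U_h$ does not depend on $a$. Its average under $\pi(\cdot|\tau_h)$ is $V_h+U_{h-1}$. This proves (1).

Conversely, suppose that $\pi$ satisfies (1). Summing over $h$ and using $Q_H=f$ gives (2). Each term $V_{h+1}-Q_h$ has mean zero under every policy. Hence $\mathbb E_{\mathsf{ref}}[(W^\pi-W^{\pi'})(f+U_H)]=0$ for every $\pi'$, that is,
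$$
\mathbb E_\pi f-\mathbb E_{\pi'}f=\beta\,\mathbb E_{\mathsf{ref}}[W^{\pi'}/W^\pi-1].
$$
Adding $\beta\,\mathbb E_{\mathsf{ref}}\log(W^\pi/W^{\pi'})$ gives (3). Since $\psi\ge0$ vanishes only at $1$, $\pi$ is the unique optimum. ∎

## D Technical Tools

**Lemma D.1 (Danskin; Bertsekas et al., 2003).** Let $\Phi(f)=\max_{w\in K}\{\langle f,w\rangle+\ell(w)\}$, with $K$ compact and $\ell$ continuous. If the maximizer at $f$ is unique, then $\Phi$ is differentiable at $f$ and its gradient is that maximizer.

**Lemma D.2 (Burkholder, 1979).** Let $(f_j)_{j\ge0}$ be a nonnegative martingale, and let $(v_j)$ be predictable with $|v_j|\le1$. For $y>0$,
$$
\mathbb P\Big(\sup_m\Big|\sum_{j=1}^mv_j(f_j-f_{j-1})\Big|\ge y\ \Big|\ \mathcal F_0\Big)\le\frac{2f_0}y .
$$

**Lemma D.3 (Assouad; Yu, 1997).** Let the data laws be indexed by $v\in\{\pm1\}^d$, with KL divergence at most $1$ between indices that differ in one coordinate. Let the loss be $d^{-1}\sum_jL_j(\pi,v_j)$, where $L_j\ge0$ and $L_j(\pi,1)+L_j(\pi,-1)\ge c$ for all $j$ and $\pi$. Then every estimator has expected loss at least $c/(4e)$ for some $v$.
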